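# The Cost of Synchronous Rounds: Fully Bandwidth-Optimal Allreduce on General Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree packing determines the leading term in the running time of a large allreduce. Standard pipelining attains it up to an overhead of order $\sqrt N$ for $N$-bit inputs. On tori, the *fully bandwidth-optimal* schedules of Cherniavskii, Kupavskii, Mironov, and Moiseev avoid this overhead: they send the minimum volume, between neighbors only, and balance all links in every round. We study general networks in the synchronous multiport $\alpha$–$\beta$ model, with divisible data, rational capacities, and no coding across vector positions.

For every fixed network and every collective with finitely many communication patterns, the optimal overhead is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/(k+1)})$ for an integer $k\ge1$. For allreduce on switchless networks with symmetric links, exactly three orders occur: $1$, $\log N$, and $\sqrt N$. The first occurs precisely when a fully bandwidth-optimal schedule exists, which happens precisely when the network is strictly balanced. The last never occurs for generic capacities.

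Every connected vertex-transitive graph with $p$ nodes, diameter $H$, and equal capacities has a fully bandwidth-optimal allreduce in $O(H\log p)$ rounds. Outside one explicit family, $O(H)$ rounds suffice. Some members of that family need $\Omega(H\log p/\log\log p)$ rounds.

## 1. Introduction

Allreduce adds vectors held by $p$ nodes and delivers the sum to all of them. It is a principal communication cost in distributed training. In the $\alpha$–$\beta$ model, each round costs a fixed amount $\alpha$ plus the transfer time of its busiest link. A good schedule must therefore use few rounds and keep the bottleneck links busy in each of them.

For general networks, existing theory concentrates on throughput. Packing communication trees determines the coefficient of the input size $N$ in the optimal time [2, 3]. A packing does not say when each link is used, however. The usual remedy is to pipeline $n$ equal pieces. This costs about $\alpha n$ for the rounds and order $N/n$ for filling and draining the pipeline, so the overhead has order $\sqrt N$.

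Cherniavskii, Kupavskii, Mironov, and Moiseev [1] avoid this loss by symmetry. Their SP-allreduce runs all symmetric copies of a shortest-path tree at once. It attains the throughput bound exactly, with a number of rounds equal to twice the diameter. The argument needs automorphisms that map any directed link to any other. Networks with several link orbits, such as rectangular tori, receive individual treatment in [1].

This leaves three questions. Which networks admit a schedule without any loss? How large is the unavoidable loss on the others? How many rounds are needed when the nodes are symmetric but the links are not?

### 1.1 Our Contributions

All results concern the model of Section 2, with divisible data and no coding across vector positions.

1. For a fixed network with rational capacities, and any collective with finitely many communication patterns, the optimal overhead is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(N^{1/(k+1)})$ with $k$ a positive integer (Theorem 3.3). Switches, directed links, and multi-hop routes are allowed.

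2. For allreduce on switchless networks with symmetric links, the overhead is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(\sqrt N)$, and we characterize each case (Theorem 4.4). Full bandwidth optimality is equivalent to a density condition and requires no symmetry. For generic capacities, the usual $\sqrt N$ term can be replaced by $O(\log N)$.

3. Every connected vertex-transitive graph has a distribution on spanning trees of diameter $O(H)$ that uses all edges equally (Proposition 5.2). With equal capacities, this yields fully bandwidth-optimal allreduce in $O(H)$ rounds unless the graph consists of small dense clusters joined by a perfect matching. In all cases $O(H\log p)$ rounds suffice (Theorem 5.1).

4. The exception cannot be removed. Some cubic Cayley graphs require $\Omega(H\log p/\log\log p)$ rounds for full bandwidth optimality. On these graphs, a fully bandwidth-optimal reduce-scatter followed by allgather needs $\Omega(p)$ rounds, while our schedules use $O(\log^2p)$ (Theorem 5.3).

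The constants in the first two results depend on the network. Those in the last two are absolute. We prove that the schedules exist and do not analyze the time needed to compute them.

## 2. Model and Background

### 2.1 Collectives and their representation

A network is a directed graph. Each link $a$ has a rational capacity $c_a>0$ and carries one bit in time $\beta/c_a$. All links can work concurrently. A *transmission* sends a message along a path within one round and loads every link of that path.

A *template* is a communication pattern for one chunk of data. It is a finite set of transmissions with an acyclic dependency relation. We write $i\prec j$ if the message of $j$ is computed from that of $i$, so that $j$ must occur in a later round. Every message has the size of the chunk.

A *collective* consists of finitely many data blocks, each with a finite nonempty family of templates. Block sizes are fixed rational multiples of $N$. A *schedule* cuts the blocks into chunks of arbitrary sizes, gives each chunk a template, and assigns rounds to its transmissions.

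Allreduce has one block of size $N$. Each message and each output combines some messages received by its node, and possibly that node's input. A template is correct if every input reaches every output along exactly one chain of dependencies, as in the merge–copy graphs of [3]. We admit all correct templates with simple routes and at most $p2^p$ transmissions. This bound loses nothing, since no node needs to receive the same partial sum twice. Broadcast, allgather, reduce-scatter, and all-to-all have analogous descriptions.

### 2.2 The $\alpha$–$\beta$ model and the overhead

Suppose link $a$ carries $\ell_s(a)$ bits in round $s$. The *cost* and running time of an $S$-round schedule are
$$
Q=\sum_{s=1}^S\max_a\frac{\ell_s(a)}{Nc_a},\qquad \alpha S+\beta NQ .
$$
Let $Q_S$ be the least cost achievable in at most $S$ rounds.

The *mass* $x_\pi$ of a template $\pi$ is the amount of data assigned to it, divided by $N$. We regard $x$ as a vector indexed by the transmissions of all templates, with $x_i=x_\pi$ for $i\in\pi$. Set $A_{ai}=1/c_a$ if transmission $i$ uses link $a$, and $A_{ai}=0$ otherwise. With $\|\cdot\|$ denoting the maximum norm, the throughput bound is
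$$
Q_\infty=\min_x\|Ax\| .
$$
We assume $Q_\infty>0$. A minimizer $x$ is *optimal*, and its *bottlenecks* are the links with $(Ax)_a=Q_\infty$. For fixed $\alpha,\beta>0$, the *overhead* is
$$
\Delta(N)=\min_S\bigl(\alpha S+\beta NQ_S\bigr)-\beta NQ_\infty .
$$

**Lemma 2.1 (Cumulative form).** *Schedules with $S$ rounds and masses $x$ correspond to sequences $0=f^0\le f^1\le\dots\le f^S=x$ satisfying*
$$
f^s_j\le f^{s-1}_i\qquad(i\prec j,\ 1\le s\le S). \tag{1}
$$
*The cost is $\sum_s\|A(f^s-f^{s-1})\|$.*

*Proof.* Given a schedule, let $f_i^s$ be the mass for which $i$ has been executed by round $s$. Conversely, identify the data of template $\pi$ with the interval $(0,x_\pi]$. At the point $z$, execute $i$ in the first round with $f_i^s\ge z$. Condition (1) enforces the dependencies. ∎

For a fixed network this construction uses $O(S)$ chunks. Rounding them to whole vector elements adds $O(S)$ time and does not change the order of $\Delta(N)$.

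### 2.3 Direct networks and partitions

A *direct network* is a connected simple graph $G=(V,E)$ on $p\ge2$ computing nodes, with no switches. Each edge $e$ represents two opposite links of capacity $c_e$. The reverse of link $a$ is $\bar a$.

For a partition $P$ of $V$ into at least two parts, let $c(P)$ be the total capacity of the crossing edges. The *strength* of $G$ is
$$
\sigma=\min_P\frac{c(P)}{|P|-1},
$$
and the minimizing partitions are called *optimal*. We use two classical facts.

- There is a distribution on spanning trees with $\Pr[e\in T]\le c_e/\sigma$ for every edge $e$. This is the fractional Tutte–Nash-Williams theorem [13, 14].
- If each of $q$ parties must inform every other party through a sequence of one-way messages, then at least $2q-2$ messages are needed [15]. See also [1, Proposition 2.1].

The template $(T,T',r)$ reduces along $T$ to the root $r$ and broadcasts along $T'$. We abbreviate $(T,T,r)$ to $(T,r)$. The first fact gives $Q_\infty\le1/\sigma$ for allreduce. The second, applied to the parts of an optimal partition, gives the reverse inequality. Thus $Q_\infty=1/\sigma$, as is known [2, 3].

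**Lemma 2.2 (Equality in the partition bound).** *Let $P$ and $x$ be optimal. Every crossing link is a bottleneck. In each template of positive mass, exactly $2(|P|-1)$ transmissions use crossing links, and each uses only one. For any choice of one representative per part, each of these transmissions lies on a chain starting at a representative's input.*

*Proof.* In every template, the chains between representatives contain at least $2(|P|-1)$ transmissions between different parts. The total mass carried by crossing links is at most $2c(P)/\sigma=2(|P|-1)$. Hence both estimates are equalities. ∎

Following [1], an allreduce schedule is *fully bandwidth-optimal* if every chunk uses $2(p-1)$ one-hop transmissions and all links are busy equally long in every round. Equivalently, its cost is $(p-1)/c(E)$, where $c(E)=\sum_ec_e$. For equal capacities this is exactly the definition in [1].

The network is *strictly balanced* if
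$$
\frac{c(E[X])}{|X|-1}<\frac{c(E)}{p-1}\qquad\text{for all }X\subset V,\ 2\le|X|<p,
$$
where $E[X]$ is the set of edges inside $X$. Since $c(P)=c(E)-\sum_{X\in P}c(E[X])$, this says that the partition into singletons is the only optimal partition.

### 2.4 Related work

**Tree packing.** Blink [4] and ForestColl [5] build collectives from packings of trees. Ballan and Cohen [2] prove that trees attain the optimal allreduce throughput with forwarding switches and symmetric links. Yang [3] characterizes the throughput of the standard collectives and names simultaneous delay optimality as a next step. Their optimality results concern $Q_\infty$, which we take as given.

**Pipelining.** Equal pieces approach the throughput bound [6] and produce the familiar square-root term [7]. Geometrically growing pieces are classical for linear pipelines [10, 11]. Lemma 3.2 borrows that idea and applies it to many interacting bottlenecks.

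**Exactly balanced schedules.** Besides [1], Zhao et al. [8] obtain bandwidth-optimal breadth-first schedules on several graph families, including tori. Lu, He, Yan, and Tang [9] determine how many chunks perfect balance requires on even square tori at the minimum number of rounds. These schedules separate reduction from dissemination. Ours overlap the two.

**Shallow packings.** Chuzhoy, Parter, and Tan [12] show that, in general graphs, large tree packings can require trees much deeper than the diameter. Proposition 5.2 shows that vertex-transitive graphs have optimal fractional packings with only a constant-factor loss in depth.

## 3. The Overhead of a General Collective

### 3.1 Schedules from a single intermediate state

We compare whole schedules with one snapshot of their progress. For $0<\delta\le1$, a *$\delta$-split* consists of masses $x$ and a vector $y$ with
$$
0\le y\le x,\qquad y_i-y_j\ge\delta x_i\quad(i\prec j).
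$$
Its *price* is $\|Ay\|+\|A(x-y)\|$. Let $R(\delta)$ be the least price of a $\delta$-split. The triangle inequality gives $R(\delta)\ge Q_\infty$.

Let $d_i$ be the number of steps in the longest dependency chain ending at $i$, and let $h\ge1$ bound all the $d_i$. For any $x$ and $\delta\le1/h$,
$$
y_i=(1-\delta d_i)x_i \tag{2}
$$
defines a $\delta$-split of price at most $(1+h\delta)\|Ax\|$. Hence $R(\delta)=Q_\infty+O(\delta)$.

**Lemma 3.1 (Averaging).** *We have $R(1/S)\le Q_S$.*

*Proof.* Given a schedule, put $y=S^{-1}\sum_{s=1}^Sf^s$. For $i\prec j$, condition (1) gives $f_i^s-f_j^s\ge f_i^s-f_i^{s-1}$. Summing over $s$ yields $y_i-y_j\ge x_i/S$. For each $s$, the sum $\|Af^s\|+\|A(x-f^s)\|$ is at most the cost of the schedule. By convexity, so is the price of $(x,y)$. ∎

**Lemma 3.2 (Geometric ramp).** *Let $(x,y)$ be a $\delta$-split of price $R$, and let $0<\eta\le1$. There is a schedule with masses $x$, cost at most $(1+2\eta)R$, and $O(\delta^{-1}\log(2/\eta))$ rounds. The implied constant is absolute.*

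*Proof.* **Step 1 (Start).** Put $n=\lceil1/\delta\rceil$ and
$$
f^s=\eta\,\bigl(y-(1-s/n)x\bigr)_+,\qquad 0\le s\le n,
$$
with positive parts taken coordinatewise. This sequence goes from $0$ to $\eta y$. It satisfies (1) because $y_j+x_j/n\le y_i$. Each increment is at most $\eta x/n$, so the cost is at most $\eta\|Ax\|\le\eta R$.

**Step 2 (Growth).** From the state $zy$, move to $\min\{1,(1+\delta)z\}\,y$. This is allowed because $(1+\delta)y_j\le y_j+\delta x_j\le y_i$. We reach $y$ in $O(\delta^{-1}\log(2/\eta))$ rounds, at cost at most $\|Ay\|$.

**Step 3 (Finish).** The pair $(x,x-y)$ is a $\delta$-split for the reversed dependency relation. Steps 1 and 2 give a sequence $g^0,\dots,g^m$ from $0$ to $x-y$ for that relation. Then $x-g^m,\dots,x-g^0$ goes from $y$ to $x$ and satisfies (1). Its cost is at most $\eta R+\|A(x-y)\|$. ∎

### 3.2 The possible orders

**Theorem 3.3 (Classification of overheads).** *For a fixed network and collective as in Section 2, exactly one of the following holds.*

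1. *$Q_S=Q_\infty$ for all large $S$, and $\Delta(N)=\Theta(1)$.*
2. *$Q_S-Q_\infty=e^{-\Theta(S)}$, and $\Delta(N)=\Theta(\log N)$.*
3. *$Q_S-Q_\infty=\Theta(S^{-k})$ for an integer $k\ge1$, and $\Delta(N)=\Theta(N^{1/(k+1)})$.*

*The third case holds exactly when $R(\delta)-Q_\infty=\Theta(\delta^k)$ as $\delta\to0$.*

*Proof.* The statements about $\Delta$ follow from those about $Q_S$ by minimizing over $S$.

The number $R(\delta)$ is the value of a linear program whose coefficients are affine in $\delta$. Some basis is optimal along a sequence $\delta\to0$. Its primal and dual solutions are rational functions of $\delta$, and rational functions have constant sign near $0$. This basis is therefore optimal on an interval $(0,\delta_0]$, a standard observation [16]. Denote its solution by $(x(\delta),y(\delta))$.

Each nonzero coordinate of $x(\delta)$ is asymptotic to a positive multiple of a nonnegative power of $\delta$. After decreasing $\delta_0$, we thus have
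$$
x(\delta)\le2x(2\delta)\qquad(2\delta\le\delta_0). \tag{3}
$$
The function $R(\delta)-Q_\infty$ is rational and $O(\delta)$. It is either identically zero near $0$ or $\Theta(\delta^k)$ for an integer $k\ge1$.

**The function vanishes.** Lemma 3.2 with a fixed $\delta$ gives $Q_S-Q_\infty\le e^{-\Omega(S)}$.

By Lemma 2.1, $Q_S$ is the value of a linear program with $O(S)$ variables: the $f_i^s$ and the round costs. After clearing a fixed denominator, each constraint has $O(1)$ nonzero integer coefficients, all of size $O(1)$. By Cramer's rule and Hadamard's inequality, $Q_S$ is rational with denominator at most $e^{O(S)}$. As $Q_\infty$ is a fixed rational number, $Q_S-Q_\infty$ is either zero or at least $e^{-O(S)}$. Since $Q_S$ is nonincreasing, the first or second case holds.

**The function has order $\delta^k$.** Lemma 3.1 gives $Q_S-Q_\infty=\Omega(S^{-k})$. A single ramp would lose a logarithmic factor in the upper bound, so we combine splits at several scales.

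Fix a small $\delta$. Put $\delta_l=2^l\delta$ for $0\le l\le L$, where $L$ is maximal subject to $\delta_L\le\delta_0$. Choose weights $w_l$ proportional to $2^{-(k+1)l}$ and summing to one, and set
$$
(x^l,y^l)=w_l\,\bigl(x(\delta_l),y(\delta_l)\bigr).
$$
The schedule will have masses $\sum_lx^l$. By (3), $x^l\le2^{k+2}x^{l+1}$.

First reach $y^L$ by Step 1 of Lemma 3.2 with $\eta=1$. This takes $O(1)$ rounds and costs $O(w_L)=O(\delta^{k+1})$. Then, for $l=L-1,\dots,0$, add $y^l$ in $n_l=\lceil2^{k+2}/\delta_{l+1}\rceil$ equal increments. For $i\prec j$, one increment raises $f_j$ by at most
$$
x_j^l/n_l\le\delta_{l+1}x_j^{l+1}\le y_i^{l+1}-y_j^{l+1}.
$$
The current gap $f_i-f_j$ is at least this large, because $y^{l+1}$ has already been added and the other summands have nonnegative gaps. Hence (1) holds.

We reach $\sum_ly^l$ in $O(1/\delta)$ rounds. Finish by reversal as in Step 3, using the vectors $x^l-y^l$. The total cost is at most
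$$
\sum_lw_lR(\delta_l)+O(\delta^{k+1})\le Q_\infty+O\Bigl(\delta^k\sum_l2^{-l}\Bigr)=Q_\infty+O(\delta^k).
$$
Taking $\delta$ to be a suitable multiple of $1/S$ completes the proof. ∎

Exponents $k>1$ can occur for prescribed template families. Take four unit links and one block with two templates. The first template uses $a_1$ and then $a_2$. The second has one transmission routed over both $a_1,a_2$, and independently uses $a_3$ and then $a_4$. With mass $m$ on the first template, the least price is $\max\{1+\delta m,(1+\delta)(1-m)\}$. Thus $R(\delta)=1+\delta^2/(1+2\delta)$, and the overhead is $\Theta(N^{1/3})$. The next section excludes such exponents for allreduce on direct networks.

## 4. Allreduce on Direct Networks

### 4.1 Absorbing idle time

A leaf can send its input arbitrarily early and receive the result arbitrarily late. We reserve some of these transmissions to fill idle links.

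A *marked tree* is a rooted spanning tree with some non-root leaves marked. Its *core* is obtained by deleting the marked leaves. Executing a core means reducing and broadcasting along it. Lemmas 2.1 and 3.2 apply to cores, since they use only masses and dependencies.

**Lemma 4.1 (Absorption).** *Let $Q=(p-1)/c(E)$ and $\theta>0$. Suppose a distribution on marked trees satisfies*
$$
\Pr[uv\in T]=Qc_{uv},\qquad \Pr[u\text{ is marked and has parent }v]=\theta Qc_{uv}
$$
*for every link $(u,v)$. Suppose the cores, with masses given by this distribution, can be executed in $S$ rounds at cost at most $(1-\theta)Q$. Then there is a fully bandwidth-optimal allreduce with at most $2S+3$ rounds.*

*Proof.* Measure time in units of $\beta N$. During the core schedule, each link is busy for total time $(1-2\theta)Q$. Every link therefore has the same total idle time $W\le\theta Q$.

Split the data into two halves, each following the given distribution. For either half, the inputs of marked leaves need time $\theta Q/2$ on every link, and so do the results sent to marked leaves. Proceed as follows.

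1. In one round, send the marked inputs of the first half.
2. Execute the cores of the first half. Fill all idle time, $W/2$ per link, with marked inputs of the second half.
3. In one round, send the remaining marked inputs. They need time $(\theta Q-W)/2$ on every link.
4. Execute the cores of the second half. Fill all idle time with results of the first half, sent to marked leaves.
5. In one round, send all remaining results. They need time $\theta Q-W/2$ on every link.

Each core receives its marked inputs before it starts and finishes before its results are forwarded. Every round is balanced, and every chunk crosses each edge of its tree once in each direction. ∎

### 4.2 Timing the bottleneck links

Call an optimal mass vector $x$ *alignable* if there is a real vector $t$, vanishing outside the support of $x$, such that
$$
t_i>t_j\ \text{ for all }i\prec j\text{ in the support},\qquad (At)_a=0\ \text{ for every bottleneck }a. \tag{4}
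$$
One can read $t_i/x_i$ as the amount by which transmission $i$ runs ahead of a common clock. Condition (4) says that no bottleneck runs ahead or behind on average.

**Lemma 4.2 (Alignment).** *Consider allreduce on a direct network. If some optimal $x$ is alignable, then $R(\delta)=Q_\infty$ for all small $\delta$. Otherwise $R(\delta)-Q_\infty=\Theta(\delta)$.*

The proof is in Appendix A.

**Lemma 4.3 (A unique optimal partition).** *Suppose $P$ is the only optimal partition. Let $\mathcal T$ be the set of spanning trees with exactly $|P|-1$ crossing edges.*

1. *For every crossing link $(u,v)$, some tree in $\mathcal T$ has $uv$ as its only edge leaving the part of $u$.*
2. *Some distribution on spanning trees gives positive probability to every tree in $\mathcal T$ and satisfies $\Pr[e\in T]\le c_e/\sigma$, with strict inequality for edges inside parts.*

*Proof.* Each part is connected, since splitting a disconnected part would lower the ratio.

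Suppose a part $X$ is a cut vertex of the contracted graph $G/P$. Divide the other parts into two nonempty groups with no edges between them. Merging $X$ with one group or the other gives partitions $P_1,P_2$ with
$$
c(P_1)+c(P_2)=c(P),\qquad(|P_1|-1)+(|P_2|-1)=|P|-1.
$$
Both are then optimal, a contradiction. To prove the first claim, let $X$ be the part of $u$. Combine a spanning tree of $G/P-X$, the edge $uv$, and spanning trees of all parts.

For the second claim, let $z_e$ be the probability that a uniform member of $\mathcal T$ contains $e$. Decrease each capacity by $\varepsilon z_e$, and decrease capacities inside parts by a further $\varepsilon$. For small $\varepsilon>0$, the capacities stay positive and $P$ stays optimal, so the new strength is $\sigma-\varepsilon$. Pack trees of total weight $\sigma-\varepsilon$ into the new capacities. Add weight $\varepsilon$ spread uniformly over $\mathcal T$, and divide by $\sigma$. ∎

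### 4.3 The trichotomy

**Theorem 4.4 (Allreduce trichotomy).** *For allreduce on a fixed direct network, $\Delta(N)$ is $\Theta(1)$, $\Theta(\log N)$, or $\Theta(\sqrt N)$. The last case holds exactly when no optimal mass vector is alignable. Moreover:*

- *(a) The following are equivalent: $\Delta(N)=\Theta(1)$; a fully bandwidth-optimal schedule exists; the network is strictly balanced.*
- *(b) If the optimal partition is unique and has a part with at least two nodes, then $\Delta(N)=\Theta(\log N)$.*
- *(c) If two different two-part partitions are optimal, then $\Delta(N)=\Theta(\sqrt N)$.*

*Proof.* The first two assertions follow from Theorem 3.3 and Lemma 4.2.

(a) A fully bandwidth-optimal schedule has cost $(p-1)/c(E)\le1/\sigma$. It therefore attains $Q_\infty$, and $\Delta(N)=\Theta(1)$.

Next suppose $\Delta(N)=\Theta(1)$. By Theorem 3.3, some schedule has cost $Q_\infty$. Assume that an optimal partition has a part $X$ with $|X|\ge2$. By Lemma 2.2, each link leaving $X$ is busy throughout every round. In the first nonempty round, such a link carries a transmission whose sender $u$ lies in $X$. This transmission can depend only on the input of $u$. Choosing a representative of $X$ other than $u$ contradicts Lemma 2.2. Thus the network is strictly balanced.

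Finally, suppose the network is strictly balanced. Take the distribution of Lemma 4.3 and a uniformly random root. Summing over the edges shows that $\Pr[e\in T]=c_e/\sigma$ for all $e$. For each link $(u,v)$, with positive probability $u$ is a leaf with parent $v$. We can therefore mark leaves at random to meet the first hypothesis of Lemma 4.1 for some $\theta>0$. By (2) and Lemma 3.2, the cores can be executed at cost arbitrarily close to $(1-2\theta)/\sigma$. Lemma 4.1 gives the required schedule.

(b) By (a), it suffices to find an alignable vector. Let $x$ come from Lemma 4.3 with a uniformly random root. Its bottlenecks are exactly the crossing links. Start with $t_i=-d_i$ on the support of $x$.

For a crossing link $a=(u,v)$, take the tree from the first claim of Lemma 4.3, rooted at $v$. Let $J_a$ consist of its reduction transmissions sent from the part of $u$. This set is closed under taking predecessors, and $a$ is its only crossing link. Adding a positive constant to $t$ on $J_a$ preserves the strict inequalities in (4). It increases $(At)_a$ and changes no other crossing coordinate.

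We can thus make all crossing coordinates of $At$ equal. Subtracting a multiple of $x$ from $t$ makes them zero.

(c) The common refinement of the two partitions has capacity at most $2\sigma$. It must therefore have exactly three parts and be optimal. Name them $X,Z,Y$, so that the original partitions separate $X$ and $Y$, respectively, from the rest. No edge joins $X$ to $Y$, since otherwise the refinement would have capacity below $2\sigma$.

Let $x$ be optimal. By Lemma 2.2, each template in its support has exactly one transmission of each of the types $X\to Z$, $Z\to Y$, $Y\to Z$, and $Z\to X$. The first precedes the second along a chain. The strict inequalities in (4) would give
$$
\sum_{a:X\to Z}c_a(At)_a>\sum_{a:Z\to Y}c_a(At)_a .
$$
All these links are bottlenecks, so (4) also requires both sides to vanish. Hence $x$ is not alignable. ∎

All three cases occur on three nodes. A triangle with equal capacities has overhead $\Theta(1)$. A path has overhead $\Theta(\log N)$ if its two capacities differ, and $\Theta(\sqrt N)$ if they are equal.

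**Corollary 4.5.** *Every $D$-regular, $D$-edge-connected direct network with equal capacities has a fully bandwidth-optimal allreduce. On any fixed connected graph, allreduce has overhead $O(\log N)$ for all positive rational capacity vectors outside finitely many hyperplanes.*

*Proof.* In the first case, with unit capacities, $c(P)\ge D|P|/2$, with equality for singletons. The ratio $|P|/(|P|-1)$ is strictly decreasing, so only the singleton partition is optimal.

Optimal partitions have connected parts, so different optimal partitions have different sets of crossing edges. A tie between them is a nontrivial linear equation in the capacities. Without a tie, (a) or (b) applies. ∎

## 5. Fully Bandwidth-Optimal Allreduce on Vertex-Transitive Networks

Let $G$ be a connected vertex-transitive graph with unit capacities, degree $D$, and diameter $H$. Any schedule with one-hop transmissions needs at least $H$ rounds. A single edge is trivial, and cycles need at most $2H$ rounds by [1, Theorem 4.1]. We therefore assume $D\ge3$ and write
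$$
Q=\frac{p-1}{|E|}=\frac{2(p-1)}{pD}.
$$

Call an edge orbit $M$ of $\operatorname{Aut}(G)$ *thin* if it is a perfect matching and $G-M$ is disconnected, with components of size $m<4D/3$.

There is at most one thin orbit. Indeed, suppose $M$ and $M'$ are different thin orbits. The components of $G-M-M'$ have at least $D-1$ vertices, and $2(D-1)\ge4D/3$. They are therefore components of both $G-M$ and $G-M'$, and hence of $G$. This contradicts connectivity.

Set $\gamma=1$ if there is no thin orbit. Otherwise define $\gamma$ by
$$
\frac pm-1=(1-\gamma)\frac{p-1}{D}. \tag{5}
$$
The left side is the least number of thin edges in a spanning tree, while $(p-1)/D$ is the average number that equal loads require. Since $m\ge D$, we have $\gamma\ge1-D/m$ and $\gamma\ge1/p$.

### 5.1 Round guarantees

**Theorem 5.1 (Vertex-transitive schedule).** *The graph $G$ has a fully bandwidth-optimal allreduce with $O(H\log(2/\gamma))$ rounds, where the implied constant is absolute. In particular, the number of rounds is $O(H)$ if there is no thin orbit, $O(H\log D)$ if $G$ contains no $K_D$, and $O(H\log p)$ in all cases.*

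The components left by a thin orbit are $(D-1)$-regular on fewer than $2(D-1)$ vertices, so they contain triangles. Thus the $O(H)$ bound covers all triangle-free vertex-transitive graphs. It also covers all Cayley graphs with no involution among the generators, since none of their edge orbits is a matching.

The proof rests on the following packing, constructed in Appendix B. Put $\gamma_e=\gamma$ on the thin orbit and $\gamma_e=1$ elsewhere.

**Proposition 5.2 (Shallow uniform packing).** *There is an automorphism-invariant distribution on spanning trees of diameter $O(H)$ such that, for every link $(u,v)$,*
$$
\Pr[uv\in T]=Q,\qquad\Pr[u\text{ is a leaf adjacent to }v]\ge\frac{\gamma_{uv}Q}{2400}.
$$

*Proof of Theorem 5.1.* Root each tree at a uniformly chosen center. The root is not a leaf, and the depth is at most some $h=O(H)$.

Put $\theta=\gamma/4800$. Mark each leaf $u$ with parent $v$ independently, with probability
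$$
\frac{\theta Q}{\Pr[u\text{ is a leaf adjacent to }v]}\le\frac12 .
$$
The resulting distribution is invariant and meets the first hypothesis of Lemma 4.1. On each non-thin link $(u,v)$, the node $u$ is an unmarked leaf with parent $v$ with probability at least $Q/4800$.

Treat the core of each marked tree as a separate template, and let $x$ be the mass vector. For a core vertex of depth $d\ge1$, give its reduction transmission the value $\tau_i=d$, and the broadcast transmission to it the value $\tau_i=-d$. Then $\tau_i-\tau_j\ge1$ whenever $i\prec j$. Define
$$
b_a=\sum_{i\text{ uses }a}x_i\tau_i .
$$
These numbers are invariant under automorphisms, and they satisfy $b_{\bar a}=-b_a$ and $|b_a|\le hQ$.

If $uv$ is thin, an automorphism taking $u$ to $v$ must take $v$ to $u$, because it preserves the matching. So $b_a=0$ on thin links. On any other link $a$, we make $b_a$ zero as follows.

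- If $b_a<0$, increase $\tau$ on the transmissions along $a$ sent by unmarked leaves.
- If $b_a>0$, decrease $\tau$ on the transmissions along $a$ received by unmarked leaves.

A change of at most $4800h$ suffices. Transmissions of the first kind have no predecessors and those of the second kind have no successors, so the inequalities $\tau_i-\tau_j\ge1$ survive.

Now $|\tau_i|\le h'=4801h$. The vector
$$
y_i=x_i\Bigl(\frac12+\frac{\tau_i}{2h'}\Bigr)
$$
defines a $1/(2h')$-split with $Ay=Ax/2$. Its price is $(1-2\theta)Q$. Lemma 3.2 with $\eta=\theta/2$ executes the cores in $O(H\log(2/\gamma))$ rounds, at cost at most $(1+\theta)(1-2\theta)Q\le(1-\theta)Q$. Lemma 4.1 completes the construction.

Finally, $m=D$ forces a copy of $K_D$, while $m>D$ gives $\gamma\ge1/(D+1)$. Together with $\gamma\ge1/p$, this proves the special cases. ∎

### 5.2 Necessity of the exception

**Theorem 5.3 (Triangles joined by a matching).** *Let $G$ be a connected cubic graph with equal capacities, consisting of $p/3$ disjoint triangles and a perfect matching. Every fully bandwidth-optimal allreduce on $G$ has $\Omega(\log^2p/\log\log p)$ rounds. If it consists of a reduce-scatter followed by an allgather, it has $\Omega(p)$ rounds.*

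Appendix C contains the proof.

For an example, take the Cayley graph of $\mathrm{PSL}_2(\mathbb F_q)$, with $q\ge5$ prime, generated by the images of the standard generators of orders two and three of $\mathrm{PSL}_2(\mathbb Z)$. These graphs are expanders by Selberg's theorem [19, Section 4.4], so $H=O(\log p)$. On them, Theorem 5.1 is tight up to a factor $O(\log\log p)$.

## 6. Conclusion

In the synchronous uncoded model, a direct network admits a fully bandwidth-optimal allreduce exactly when it is strictly balanced. On every other direct network, the overhead above the throughput bound has order $\log N$ or $\sqrt N$, and the square root requires a tie between partitions. With equal capacities, vertex transitivity gives full bandwidth optimality in $O(H)$ rounds unless there is a thin orbit.

The constant in this last bound is large, so SP-allreduce remains preferable where it applies. We leave open the best constant, the efficient construction of the schedules, and whether an exponent $k>1$ occurs for a standard collective when all correct templates are allowed.

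## Appendix A. Alignment and the Square-Root Bound

*Proof of Lemma 4.2.* Suppose (4) holds, and put $y=x/2+\varepsilon t$ for a small $\varepsilon>0$. This is a $\delta$-split for all small $\delta$. On bottlenecks, both $Ay$ and $A(x-y)$ equal $Q_\infty/2$, and on other links both are smaller. The price is therefore $Q_\infty$.

Now suppose that no optimal vector is alignable. By (2), it suffices to prove $R(\delta)-Q_\infty=\Omega(\delta)$.

**Step 1 (A certificate).** Choose $x^*$ in the relative interior of the polytope $\mathcal X$ of optimal mass vectors. Let $\Pi^*$ be its set of templates of positive mass and $L^*$ its set of bottlenecks. Every member of $\mathcal X$ is supported on $\Pi^*$ and has all links of $L^*$ as bottlenecks.

System (4) is infeasible for $x^*$. By Motzkin's transposition theorem [17], there are numbers $\mu_{ij}\ge0$, not all zero, and real numbers $\varphi_a$ such that
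$$
\sum_{i\prec j\text{ in }\Pi^*}\mu_{ij}(t_i-t_j)=\sum_{a\in L^*}\varphi_a(At)_a \tag{6}
$$
for all $t$ supported on $\Pi^*$. The left side is not identically zero, since it is positive at $t_i=-d_i$.

Reversing all routes and dependencies, and exchanging inputs with outputs, turns a correct template into a correct template. Capacities are symmetric, so this operation preserves $\mathcal X$, $\Pi^*$, and $L^*$. Applying it to (6) and negating gives another identity of the same form, with $-\varphi_{\bar a}$ in place of $\varphi_a$. After adding the two, we may assume $\varphi_{\bar a}=-\varphi_a$. In particular, $\sum_a\varphi_a=0$.

**Step 2 (The certificate involves every template of $\Pi^*$).** Put $\psi(a)=\varphi_a/c_a$ on $L^*$ and $\psi(a)=0$ elsewhere. The coefficient of $t_i$ in (6) is the sum of $\psi$ along the route of $i$. Substituting the indicator vector of a template in $\Pi^*$ shows that its coefficients sum to zero.

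Take a distribution on spanning trees with $\Pr[e\in T]\le c_e/\sigma$. We may assume that every edge lies in a tree of its support, because an unused edge can be exchanged into a tree with small probability.

If $T,T'$ belong to the support, then $(T,T',r)\in\Pi^*$ for every $r$. Indeed, the loads of $(T,r)$ do not depend on $r$, and replacing equal small masses of $(T,r),(T',r)$ by $(T,T',r),(T',T,r)$ preserves all loads.

It follows that the sum of $\psi$ over $T$, oriented away from $r$, is the same for all $T$ in the support. Call it $g(r)$. Moving the root across an edge $uv$ reverses only that edge, so
$$
g(u)-g(v)=2\psi(u,v)\qquad\text{for every link }(u,v).
$$
Since (6) is not identically zero, $g$ is not constant. Every allreduce template has a transmission from a maximizer of $g$ to a node with smaller $g$, and the coefficient of this transmission in (6) is nonzero. Hence, in every template of $\Pi^*$, the numbers $\mu_{ij}$ have sum at least some fixed $\mu_0>0$.

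**Step 3 (Stability).** Let $(x,y)$ be a $\delta$-split of price $Q_\infty+\varepsilon$. Then $\|Ax\|\le Q_\infty+\varepsilon$. Hoffman's bound [18] states that the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. So $x$ is within $O(\varepsilon)$ of $\mathcal X$. Its mass outside $\Pi^*$ is $O(\varepsilon)$, and for $a\in L^*$,
$$
\|Ay\|\ge(Ay)_a\ge(Ax)_a-\|A(x-y)\|\ge\|Ay\|-O(\varepsilon).
$$
Substitute the restriction of $y$ to $\Pi^*$ into (6). The right side is $O(\varepsilon)$ because $\sum_a\varphi_a=0$. The left side is at least $\delta\mu_0(1-O(\varepsilon))$. Thus $\varepsilon=\Omega(\delta)$. ∎

## Appendix B. Shallow Tree Packings in Vertex-Transitive Graphs

We use the notation of Section 5. In particular, $D\ge3$ and $p\ge4$.

### B.1 Growing a forest

**Lemma B.1.** *Let $F$ be a spanning forest whose components have diameter at most $r$. Let $G'$ be a spanning subgraph in which every ball of radius $\rho$ has at least $s$ vertices. By adding edges of $G'$, one can extend $F$ to a forest whose components have at least $s$ vertices and diameter less than $(4\rho+1)(r+1)$.*

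*Proof.* Contract the components of $F$ and retain the edges of $G'$. Choose a maximal set of centers at pairwise distance greater than $2\rho$, and take a breadth-first forest from them. Each of its trees has depth at most $2\rho$ and contains the ball of radius $\rho$ around its center. Undoing the contraction gives both bounds. ∎

### B.2 One ordering of the orbits

Order the edge orbits as $O_1,\dots,O_K$, and let $G_i$ be the spanning subgraph formed by the first $i$ of them. It is vertex-transitive. Write $D_i$ for its degree and $m_i$ for the size of its components. Then $m_i\ge D_i+1$, and $m_i$ divides $m_{i+1}$. Put
$$
U_i=Q\,|E\setminus G_i|=(p-1)(1-D_i/D).
$$

**Lemma B.2.** *There is a random spanning tree $T$ of diameter $O(H)$, with at least $p/64$ leaves in expectation, such that for $1\le i<K$,*
$$
\mathbb E\,|T\setminus G_i|\le
\begin{cases}
(1-\gamma)U_i,&\text{if }E\setminus G_i\text{ is the thin orbit},\\[2pt]
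\frac{11}{12}U_i,&\text{otherwise.}
\end{cases}
$$

*Proof.* Let $G'=G-O_K$ if $O_K$ is thin, and $G'=G$ otherwise. Its degree $D'$ is $D-1$ or $D$.

If $D'=2$, then $D=m=3$. The graph $G'$ is a union of triangles and has no perfect matching, so $K=2$. Contract the triangles and take a breadth-first tree. In each non-root triangle, use the two edges at the vertex where this tree enters. In the root triangle, use any two edges. The resulting tree has $p/3-1$ thin edges, which equals $(1-\gamma)U_1$ by (5). It has at least $p/3-1$ vertices of degree three, and hence more than $p/3$ leaves.

From now on assume $D'\ge3$.

**Step 1 (Stars).** Put each vertex into a set $Z$ independently with probability $1/(8D)$. Join each vertex outside $Z$ that has exactly one $G'$-neighbor in $Z$ to that neighbor. This gives a star forest $F_0$.

A tree has $2+\sum_v(\deg v-2)_+$ leaves. So every spanning tree containing $F_0$ has at least $|F_0|-2|Z|$ leaves, and
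$$
\mathbb E\bigl[|F_0|-2|Z|\bigr]\ge\frac p{8D}\Bigl(\frac78D'-2\Bigr)\ge\frac p{64}\cdot\frac{7D'-16}{D'+1}\ge\frac p{64}.
$$
Every edge of $F_0$ meets $Z$. Since $p\ge4$, this gives
$$
\mathbb E\,|F_0\setminus G_i|\le\frac{p(D-D_i)}{8D}\le\frac{U_i}6 . \tag{7}
$$

**Step 2 (Growth).** Set $s_0=1$. For $i\ge1$, set $s_i=2$ if $D_i<D/4$, and $s_i=\min\{m_i,2D\}$ otherwise.

Every ball of radius $24$ in $G_i$ has at least $s_i$ vertices. This is clear if $D_i<D/4$ or if the ball is a whole component. In the remaining case, take a shortest path of length $24$ from the center. Its vertices at positions $0,3,\dots,21$ have eight disjoint closed neighborhoods inside the ball, each of size greater than $D/4$.

Starting from $F_0$, process $i=1,\dots,K-1$. Whenever $s_i>s_{i-1}$, apply Lemma B.1 with the graph $G_i$, $\rho=24$, and $s=s_i$. By divisibility, at most three distinct values $m_i$ lie strictly between $D/4$ and $2D$. There are therefore at most five applications, and the component diameters stay bounded by an absolute constant. One last application, with $G$, $\rho=H$, and $s=p$, gives a spanning tree $T$ of diameter $O(H)$.

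**Step 3 (Counting).** After stage $i$ the forest has at most $p/s_i$ components, and all its edges outside $F_0$ lie in $G_i$. Hence
$$
|T\setminus G_i|\le|F_0\setminus G_i|+p/s_i-1 .
$$
If $E\setminus G_i$ is thin, then $F_0\subseteq G_i$ and $s_i=m$, so (5) gives the claim.

Otherwise, by (7), it suffices to show $p/s_i-1\le3U_i/4$. This is trivial when $s_i=p$. For $s_i<p$, we use $p/s_i-1\le(p-1)/s_i$ and check that $s_i(D-D_i)\ge4D/3$.

- If $D_i<D/4$, the product exceeds $3D/2$.
- If $D/4\le D_i\le D-2$, it is at least $(D_i+1)(D-D_i)\ge2(D-1)\ge4D/3$.
- If $D_i=D-1$, the remaining orbit is a perfect matching that is not thin. Thus $m_i=p$ or $m_i\ge4D/3$. As $s_i<p$, both alternatives give $s_i\ge4D/3$. ∎

### B.3 Leaves on all links and equal edge probabilities

*Proof of Proposition 5.2.* Fix an ordering of the orbits. Apply a uniformly random automorphism to the tree of Lemma B.2. Each vertex is now a leaf with probability at least $1/64$.

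Independently, let each vertex $u$ point to at most one neighbor, choosing $v$ with probability $\gamma_{uv}/(16D)$. Replace the tree edge at $u$ by $uv$ whenever $u$ is a leaf, $u$ points to $v$, $v$ points to nobody, and nobody points to $u$.

Deleting all moved leaves gives a tree that contains all their targets. The result of the replacements is therefore a spanning tree, and its diameter has grown by at most two. Each moved vertex remains a leaf. By the union bound, the last two conditions hold together with probability at least $7/8$. Since $Q\le2/D$,
$$
\Pr[u\text{ is a leaf adjacent to }v]\ge\frac1{64}\cdot\frac{\gamma_{uv}}{16D}\cdot\frac78\ge\frac{\gamma_{uv}Q}{2400}.
$$
Since $Q\ge3/(2D)$, an edge $e$ is inserted with probability at most $\gamma_e/(8D)\le\gamma_eQ/12$. By Lemma B.2, the new invariant distribution satisfies
$$
\mathbb E\,|T\setminus G_i|\le Q\,|E\setminus G_i|\qquad(1\le i<K). \tag{8}
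$$

Let $\mathcal C$ be the set of edge-probability vectors of all invariant distributions that obey these diameter and leaf bounds. It is a compact convex subset of the space of vectors that are constant on orbits.

Take any weight vector $w$ in that space, and order the orbits so that $w_1\le\dots\le w_K$. For every spanning tree,
$$
w(T)=w_1(p-1)+\sum_{i<K}(w_{i+1}-w_i)\,|T\setminus G_i| .
$$
By (8) and $Q|E|=p-1$, some point of $\mathcal C$ has weight at most $Q\,w(E)$. Thus no hyperplane strictly separates the constant vector $(Q,\dots,Q)$ from $\mathcal C$, and this vector belongs to $\mathcal C$. ∎

## Appendix C. The Lower Bound for Triangles Joined by a Matching

*Proof of Theorem 5.3.* We may assume that $p$ is large. Consider a fully bandwidth-optimal schedule with $S$ rounds.

**Step 1 (Two trees).** We need a simple form of the equality analysis in [1, Appendix A]. List the $2(p-1)$ transmissions of a chunk in order of rounds. Take the shortest prefix in which some node $r$ is reached from every other node along transmissions with strictly increasing rounds. Let $\tau$ be the last round of this prefix.

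Every node other than $r$ sends within the prefix and receives after it. These transmissions exhaust the total of $2(p-1)$. The prefix is therefore a spanning *reduction tree* directed toward $r$. Since $r$ sends nothing in the prefix, the remaining transmissions form a spanning *broadcast tree* directed away from $r$. Rounds increase strictly along both trees, and the broadcast starts no earlier than round $\tau$.

**Step 2 (Progress in one round).** Choose a chunk with probability proportional to its size. Let $b(s)$, $q(s)$, and $n(s)$ count its matching, triangle, and broadcast transmissions in rounds up to $s$. Put $B(s)=\mathbb E\,b(s)$, with $B(s)=0$ for $s\le0$. There are twice as many triangle links as matching links, so balance gives
$$
\mathbb E\,q(s)=2B(s),\qquad B(S)=2(p-1)/3 .
$$
Each of the two trees has at least $p/3-1$ matching edges. If the reduction tree has $p/3-1+\xi$ of them, then $\mathbb E\,\xi\le4/3$.

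Deleting these edges splits the reduction tree into $p/3+\xi$ fragments. At most $2\xi$ fragments fail to span a triangle. Each fragment sends at most one matching transmission of the reduction tree, and a fragment that spans a triangle must use its two triangle edges in earlier rounds. Hence $b(s+1)\le q(s)/2+2\xi+n(s+1)$, and
$$
B(s+1)\le B(s)+3+\mathbb E\,n(s+1). \tag{9}
$$
During a separate reduce-scatter phase, $n$ vanishes while $B$ must reach $p/3-1$. This proves the $\Omega(p)$ bound.

**Step 3 (Delayed growth).** A completed reduction has used at least $p/3-1$ matching edges, so $\Pr[\tau\le s]\le4B(s)/p$.

Put $j=\lfloor\frac12\log_2p\rfloor$. If $\tau\le s-j$, we use the bound $n(s+1)\le p$. If $s-j<\tau\le s+1$, the broadcast has run for at most $j+1$ rounds in a cubic graph, so $n(s+1)\le3\cdot2^{j+1}\le6\sqrt p$. If $\tau>s+1$, then $n(s+1)=0$. Therefore
$$
\mathbb E\,n(s+1)\le4B(s-j)+\frac{24}{\sqrt p}B(s+1).
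$$
With $C=B+1$, inequality (9) gives
$$
\bigl(1-24/\sqrt p\bigr)\,C(s+1)\le C(s)+4C(s-j).
$$
Iterating $j$ times and using the monotonicity of $C$, we obtain
$$
C(s+j)\le\bigl(1-24/\sqrt p\bigr)^{-j}(1+4j)\,C(s)\le10j\,C(s).
$$
Since $C(0)=1$ and $C(S)\ge p/2$, it follows that $\lceil S/j\rceil\ge\log(p/2)/\log(10j)$. Hence $S=\Omega(\log^2p/\log\log p)$. ∎
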